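# The highest possible peak of a level curvature distribution, with and without a hidden symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a block diagonal Hamiltonian perturbed by an independent full Gaussian matrix, without assuming that the blocks are chaotic. Their spectra may be any independent stationary ergodic sequences for which the perturbation sums converge. For every ratio of the coupling strengths we prove that the curvature distribution of a subsystem is most concentrated when, and only when, its levels are equally spaced. This gives sharp explicit bounds on the peak and on the weight of every window. If no symmetry sector holds more than half of the levels and the perturbation is a GOE or GUE matrix on the whole space, the distribution is strictly more spread out than the Zakrzewski–Delande law, whatever the statistics inside the sectors. For a GUE perturbation of any finite matrix with simple spectrum we also obtain an exact sum rule, which explains why the extremal law of a single system is logistic.

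## I. Introduction

The response of energy levels to a perturbation is one of the standard probes of a complex quantum system. A convenient measure of it is the level curvature, the second derivative of an eigenvalue with respect to the perturbation strength. Gaspard and co-workers [1] related the tail of its distribution to level repulsion. Zakrzewski and Delande [2] proposed the full laws

$$
\mathcal P_{ZD}(\kappa)=\frac{1}{2(1+\kappa^2)^{3/2}}\quad(\beta=1),\qquad 
\mathcal P_{ZD}(\kappa)=\frac{2}{\pi(1+\kappa^2)^{2}}\quad(\beta=2) \tag{1}
$$

for the Gaussian Orthogonal and Unitary Ensembles (GOE, GUE). These were derived by von Oppen [3] and by Fyodorov and Sommers [4]. Later developments are reviewed in [5].

Measurements on quartz blocks [6] showed the expected tail together with a peak that was too low, and remnant symmetries were suggested as the cause [7]. Ergün and Fyodorov [8] then solved a model of two uncoupled chaotic subsystems under a perturbation that connects them. The curvature splits into two parts. The inter-subsystem part has a Cauchy law, the intra-subsystem part follows (1), and their convolution has a depressed peak.

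The two parts have a very different status. The Cauchy law does not depend on the level statistics, as Aizenman and Warzel proved in great generality [9] (see also [10]). The intra-subsystem part does depend on them, and it has been studied one ensemble at a time. So the calculation of [8] leaves open whether the depression is due to the symmetry alone. Could more rigid subsystems make up for it? More basically, **how high can the peak be, over all possible level statistics?**

In the present paper we answer these questions for Gaussian perturbations and independent stationary ergodic spectra, subject to a convergence condition stated in Sec. II. The equally spaced spectrum, or picket fence, is the unique maximizer of the peak and of the weight of a window of any given size (Theorem 1). If no sector holds more than half of the levels and the perturbation is a full GOE or GUE matrix, even picket fences cannot reach the concentration of (1). The largest possible peak is then about $0.955$ of the Zakrzewski–Delande value for $\beta=1$, and exactly $\pi^2/12$ of it for $\beta=2$ (Theorems 2 and 4). For $\beta=2$ we also find that the intra-subsystem part obeys its own statistics-independent identity (Theorem 3).

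We know of no earlier bounds of this kind. The picket fence is known to minimize a large class of pair energies [11], but the peak is a function of all the levels jointly. Estimates for the maximal density of weighted sums of gamma variables, such as those in [12], hold up to constant factors, whereas the comparison with (1) needs the exact constant. Our proof uses two known tools: the representation of a difference of gamma variables as a Gaussian mixture [13], and the log-concavity of Gaussian mixtures in logarithmic scale parameters, due to Eskenazis, Nayar and Tkocz [14] and going back to [15].

We first derive the general bound. We then treat complex Hermitian matrices, where everything is more explicit, and after them real symmetric ones.

## II. General relations

Following [8], we take

$$
\mathcal H(\varepsilon)=\begin{pmatrix}\hat H_1&0\\0&\hat H_2\end{pmatrix}
+\varepsilon\begin{pmatrix}\hat J_1&\hat V\\ \hat V^\dagger&\hat J_2\end{pmatrix}. \tag{2}
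$$

Here $\hat J_{1,2}$ are GOE or GUE matrices, and $\hat V$ has independent centred real or complex Gaussian entries. These three blocks are independent of each other and of $\hat H_{1,2}$. The matrices $\hat H_{1,2}$ are real symmetric or Hermitian, with eigenvalues $\lambda_k$ and $\mu_k$.

Put $\alpha=\beta/2$. We fix the unit of $\varepsilon$ by $\langle|J_{ik}|^2\rangle=\alpha$ for $i\ne k$, and write $\langle|V_{ik}|^2\rangle=\alpha v$. By the invariance of the Gaussian measures, the coefficient of $\varepsilon^2$ in the level issuing from $\lambda_i$ is

$$
\mathcal C_i=\sum_{k\ne i}\frac{w_k}{\lambda_i-\lambda_k}+v\sum_k\frac{w'_k}{\lambda_i-\mu_k}. \tag{3}
$$

For fixed $i$, the weights $w_k,w'_k$ are independent Gamma$(\alpha)$ variables, with density $w^{\alpha-1}e^{-w}/\Gamma(\alpha)$. When the levels under study have unit density, the dimensionless curvature used in (1) is

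$$\kappa=\mathcal C/(\pi\alpha).$$

We describe the bulk of a large system by an infinite sequence of levels. Call a spectrum *admissible* if it is a simple, stationary, ergodic point process on $\mathbb R$ with finite positive density, and

$$
\lim_{R\to\infty}\sum_{1\le|\lambda_k|\le R}\frac1{\lambda_k}\quad\text{exists and is finite almost surely.} \tag{4}
$$

Summation by parts shows that (4) holds whenever the number variance in an interval of length $L$ is $O(L^{2-\delta})$ for some $\delta>0$. Thus the Poisson, GOE and GUE bulk sequences are admissible. So is the picket fence, by which we mean an equally spaced sequence with a uniformly random shift.

The sums in (3) are understood with the same symmetric cutoff. They converge almost surely because, given the levels, the terms $(w_k-\alpha)/(\lambda_i-\lambda_k)$ are independent and centred with summable variances.

We take the two spectra independent and admissible, with densities $1$ and $\rho_2$, and set

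$$r=v\rho_2 .$$

This plays the role of the coupling ratio $r$ of [8]. A single system corresponds to $r=0$.

The curvature distribution is the law of $\kappa$ for a typical level of the first subsystem. Formally we use its Palm measure, under which

$$\dots<\lambda_{-1}<\lambda_0=0<\lambda_1<\dots$$

and the spacings form a stationary ergodic sequence of mean one [16]. The second spectrum remains stationary and independent. Writing $a_k=\lambda_k$ and $b_k=-\lambda_{-k}$ for $k\ge1$, we have

$$
\langle a_k\rangle=\langle b_k\rangle=k. \tag{5}
$$

The second sum in (3) is evaluated by the argument of [9], which we recall for completeness. Let

$$K(z)=\sum_k\frac{w'_k}{\mu_k-z}.$$

This series converges at $z=0$, and hence locally uniformly away from the poles, since $\sum_k w_k'/\mu_k^2<\infty$. By ergodicity, the total weight in $[0,R]$, and likewise in $[-R,0]$, is $\alpha\rho_2R+o(R)$. So the centre of the cutoff is immaterial, and $K(E)$ has the same law for all real $E$. For $x>0$ the function $e^{ixK}$ is bounded and analytic in the upper half-plane, whence

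$$
e^{ixK(i\eta)}=\int e^{ixK(E)}\,\frac{\eta\,dE}{\pi(E^2+\eta^2)} . \tag{6}
$$

Averaging gives $\langle e^{ixK(0)}\rangle=\langle e^{ixK(i\eta)}\rangle$ for every $\eta>0$.

As $\eta\to\infty$, the asymptotics of the total weight give $\operatorname{Im}K(i\eta)\to\pi\alpha\rho_2$. With $T(R)=\sum_{|\mu_k|\le R}w'_k/\mu_k$, we also have

$$
\operatorname{Re}K(i\eta)=\int_0^\infty\big[T(\infty)-T(R)\big]\,d\Big(\frac{R^2}{R^2+\eta^2}\Big)\longrightarrow0 .
$$

Therefore $K(0)$ is a centred Cauchy variable of width $\pi\alpha\rho_2$, and in law

$$
\kappa=-\frac1{\pi\alpha}\sum_{k\neq0}\frac{w_k}{\lambda_k}+rZ, \tag{7}
$$

where $Z$ is standard Cauchy and independent of the sum.

For the picket fence, $\lambda_k=k$. Euler's product for $\sinh$ gives the characteristic function of (7) as

$$
\varphi^*_r(u)=e^{-r|u|}\prod_{k\ge1}\Big(1+\frac{u^2}{\pi^2\alpha^2k^2}\Big)^{-\alpha}
=e^{-r|u|}\Big(\frac{u/\alpha}{\sinh(u/\alpha)}\Big)^{\alpha}. \tag{8}
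$$

We denote the corresponding density by $\mathcal P^*_r$.

## III. The extremal spectrum

We begin with a fixed configuration of the levels $\lambda_k$, and pair the $k$-th neighbour on the left with the $k$-th on the right. For independent Gamma$(\alpha)$ variables $w,\tilde w,W$ and any $a,b>0$,

$$
\big\langle e^{ix(\tilde w/b-w/a)}\big\rangle
=\Big[1-ix\Big(\frac1b-\frac1a\Big)+\frac{x^2}{ab}\Big]^{-\alpha}
=\Big\langle e^{\,ix(1/b-1/a)W-x^2W/(ab)}\Big\rangle . \tag{9}
$$

So each pair can be realized as a variable which, given $W$, is Gaussian with variance $2W/(ab)$. Its conditional mean vanishes when $a=b$. Similarly, $Z$ is a ratio of two independent Gaussians. Hence $rZ$ is a centred Gaussian of variance $r^2/(2W_0)$, given a Gamma$(1/2)$ variable $W_0$.

Fix an integer $m>1/(2\alpha)$. With independent Gamma$(\alpha)$ variables $W_1,W_2,\dots$, introduce

$$
U_0=\frac{r^2}{2W_0},\qquad U_k=\frac{2W_k}{(\pi\alpha k)^2},\qquad e^{y_k}=\frac{\sqrt{a_kb_k}}{k}.
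$$

Condition on the levels $\lambda_k$, on $W_0,\dots,W_m$, and on the terms of (7) with $|k|>m$. Then $\kappa$ is Gaussian, with some mean and with variance

$$
U(y)=U_0+\sum_{k=1}^m e^{-2y_k}U_k .
$$

A Gaussian of variance $U$ gives a set of Lebesgue measure $2t$ probability at most $\Psi_t(U)$, and its density is at most $\Psi_0(U)$, where

$$
\Psi_t(U)=\int_{-t/\sqrt U}^{t/\sqrt U}\frac{e^{-g^2/2}}{\sqrt{2\pi}}\,dg\quad(t>0),\qquad 
\Psi_0(U)=\frac1{\sqrt{2\pi U}} .
$$

We treat both cases together. Fix $t\ge0$, write $\Psi=\Psi_t$, and define

$$\Phi_m(y)=\big\langle\Psi(U(y))\big\rangle_W .$$

For the given levels, $\Phi_m(y)$ bounds the probability of the set if $t>0$, and the density if $t=0$. It is finite because $W_1+\dots+W_m$ is Gamma$(m\alpha)$ with $m\alpha>1/2$.

The main point is that $\log\Phi_m$ is concave on $\mathbb R^m$. This is an instance of the mechanism behind Theorem 13 of [14], and it can be checked directly. Use $\omega_k=\log W_k$ as integration variables. Their densities are proportional to $\exp(\alpha\omega-e^{\omega})$, with $1/2$ in place of $\alpha$ for $k=0$, and so are log-concave.

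The function $\log U(y)$ is the logarithm of a sum of exponentials of affine functions of $(y,\omega)$, so it is jointly convex. The function $s\mapsto\log\Psi(e^s)$ is decreasing and concave. For $t=0$ it is linear. For $t>0$, $\Psi_t(e^s)$ is the distribution function of $\log|g|$, with $g$ standard Gaussian, evaluated at $\log t-s/2$, and $\log|g|$ has a log-concave density.

The integrand defining $\Phi_m$ is therefore jointly log-concave in $(y,\omega)$. Prékopa's theorem [17], that marginals of a log-concave function are log-concave, gives the claim.

We now bound $\log\Phi_m$ by its tangent plane at the picket fence, $y=0$:

$$
\Phi_m(y)\le\Phi_m(0)\exp\sum_{k=1}^m\gamma_ky_k,\qquad
\gamma_k=\frac{\big\langle-2U_k\Psi'(U(0))\big\rangle}{\big\langle\Psi(U(0))\big\rangle}. \tag{10}
$$

Since the Gaussian density decreases away from its centre,

$$
0<-2U\Psi'(U)\le\Psi(U). \tag{11}
$$

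This justifies differentiating under the average. It also shows that $\gamma_k>0$ and that $\gamma_0:=1-\sum_{k=1}^m\gamma_k\ge0$. The weighted inequality between geometric and arithmetic means turns (10) into

$$
\frac{\Phi_m(y)}{\Phi_m(0)}\le\gamma_0+\sum_{k=1}^m\gamma_k\frac{\sqrt{a_kb_k}}k
\le\gamma_0+\sum_{k=1}^m\gamma_k\frac{a_k+b_k}{2k}-\frac{\gamma_1}2\big(\sqrt{a_1}-\sqrt{b_1}\big)^2. \tag{12}
$$

The coefficients $\gamma_k$ do not depend on the levels. Averaging with the help of (5) gives

$$
\langle\Phi_m(y)\rangle\le\Phi_m(0)\Big(1-\frac{\gamma_1}2D\Big),\qquad 
D=\Big\langle\big(\sqrt{a_1}-\sqrt{b_1}\big)^2\Big\rangle . \tag{13}
$$

Here $a_1$ and $b_1$ are two consecutive spacings. If $D=0$, all spacings are equal, and by ergodicity they equal one. So $D$ vanishes only for the picket fence.

For $t=0$, the finiteness of (13) and dominated convergence show that the mixture of Gaussians representing $\kappa$ has a continuous density vanishing at infinity.

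It remains to let $m\to\infty$. The variance $U(0)$ increases to the almost surely finite sum $U_\infty=\sum_{k\ge0}U_k$, and $\langle e^{-u^2U_\infty/2}\rangle$ equals (8). Thus $\mathcal P^*_r$ is a mixture of centred Gaussians, and is even and decreasing in $|\kappa|$. Moreover, $\Phi_m(0)$ decreases to $\int_{-t}^t\mathcal P^*_r$ if $t>0$, and to $\mathcal P^*_r(0)$ if $t=0$. By (11) and dominated convergence, $\gamma_1/2$ tends to

$$
\theta_t=\frac{\langle-U_1\Psi_t'(U_\infty)\rangle}{\langle\Psi_t(U_\infty)\rangle}>0,
$$

which depends only on $\beta$, $r$ and $t$. We have proved our main result.

**Theorem 1.** *Let the two spectra be independent and admissible, the first with unit density, and let $r\ge0$. Then $\kappa$ has a continuous density $\mathcal P$. For every $t>0$ and every Borel set $S$ of measure $2t$,*

$$
\int_S\mathcal P\le(1-\theta_tD)\int_{-t}^{t}\mathcal P^*_r,\qquad\quad
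\max\mathcal P\le(1-\theta_0D)\,\mathcal P^*_r(0). \tag{14}
$$

*If the first spectrum is the picket fence, then $D=0$ and $\mathcal P=\mathcal P^*_r$. For every other admissible spectrum $D>0$.*

There is no other restriction on the height of the peak. Take a randomly shifted periodic sequence whose spacings alternate between $\delta$ and $2-\delta$, with $0<\delta\le1$. The product formula for the sine gives the characteristic function

$$
\varphi^*_r(u)\,\operatorname{Re}\Big[1+i\cot\frac{\pi\delta}2\,\tanh\frac{u}{2\alpha}\Big]^{-\alpha}.
$$

By dominated convergence, $\max\mathcal P$ is continuous in $\delta$ and tends to zero with $\delta$. So the possible peak heights fill exactly the interval $(0,\mathcal P^*_r(0)]$.

When a symmetry is hidden, one does not know which level belongs to which subsystem, and one unfolds with the total density. Let the spectrum be a union of finitely many independent admissible sequences, with densities $f_j$ adding up to one. Let the perturbation be a GOE or GUE matrix on the whole space, so that $v=1$.

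A typical level lies in sector $j$ with probability $f_j$. The other sectors contribute independent Cauchy terms to $\kappa$, of total width $1-f_j$. After rescaling sector $j$ to unit density, its curvature is $f_j$ times a variable of the form (7) with $r=(1-f_j)/f_j$. The extremal law for a sector of density $f$ therefore has the characteristic function

$$
\psi_f(u)=e^{-(1-f)|u|}\Big(\frac{fu/\alpha}{\sinh(fu/\alpha)}\Big)^\alpha . \tag{15}
$$

To compare different values of $f$, we use the elementary integrals

$$
\log\Big(1+\frac{x^2}{d^2}\Big)=\int_{\mathbb R}(1-\cos xs)\frac{e^{-d|s|}}{|s|}\,ds,\qquad 
\pi|x|=\int_{\mathbb R}\frac{1-\cos xs}{s^2}\,ds .
$$

Summing the first over $d=k/f$, $k\ge1$, gives

$$
\log\psi_f(\pi\alpha x)=-\alpha\int_{\mathbb R}\frac{1-\cos xs}{s^2}\Big[1-f+\frac{|s|}{e^{|s|/f}-1}\Big]ds .
$$

The derivative of the square bracket with respect to $f$ is $(z/\sinh z)^2-1<0$, where $z=s/(2f)$. By the Lévy–Khintchine formula, $\psi_{f'}/\psi_f$ is then a characteristic function whenever $f'\le f$. Adding an independent variable cannot increase the maximal density, or the largest weight of a set of given measure. Averaging over the sectors, we obtain the following.

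**Theorem 2.** *Let a spectrum of unit density be a finite union of independent admissible sectors, each of density at most $f\le1$, under a full GOE or GUE perturbation. Then its curvature distribution gives any set of measure $2t$ at most the weight that the law (15) gives $[-t,t]$. Its peak is at most the peak of (15). If $1/f$ is an integer, both bounds are attained by $1/f$ independent picket fences of density $f$.*

We write $\mathcal P_s$ for the extremal density at $f=1/2$. Its characteristic function is

$$
\varphi_s(u)=\Big(\frac{u/\alpha}{e^{u/\alpha}-1}\Big)^{\alpha},\qquad u>0. \tag{16}
$$

We next evaluate these bounds and compare $\mathcal P_s$ with (1), first for $\beta=2$.

## IV. Complex Hermitian matrices: $\beta=2$

For $\alpha=1$ we expand $u/\sinh u=2u\sum_{n\ge0}e^{-(2n+1)u}$ in (8) and invert the Fourier transform:

$$
\mathcal P^*_r(\kappa)=\frac2\pi\operatorname{Re}\sum_{n\ge0}\frac1{(2n+1+r-i\kappa)^2},\qquad
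\mathcal P^*_0(\kappa)=\frac{\pi}{4\cosh^2(\pi\kappa/2)} . \tag{17}
$$

A single system can thus have a peak as high as $\pi/4$, well above the GUE value $2/\pi$. On the other hand, $\mathcal P_s(0)=2\mathcal P_1^*(0)=\pi/6$ lies below it.

The same is true for every window. The characteristic function of $\mathcal P_{ZD}$ is $(1+u)e^{-u}$ for $u>0$, so

$$
\int_{-t}^t(\mathcal P_{ZD}-\mathcal P_s)=\frac2\pi\int_0^\infty\sin(tu)\;e^{-u}\Big[\frac1u-\frac1{e^u-1}\Big]du>0 . \tag{18}
$$

Indeed, the square bracket is positive, and its derivative $-u^{-2}+[2\sinh(u/2)]^{-2}$ is negative. The sine transform of a positive, strictly decreasing, integrable function is positive.

The law $\mathcal P_0^*$ in (17) is logistic. Its appearance reflects an exact identity, which holds at finite size and without any averaging over spectra.

Consider any matrix with simple eigenvalues $\lambda_1<\dots<\lambda_N$ and characteristic polynomial $\chi$, and put $\mathcal C_i=\sum_{k\ne i}w_k/(\lambda_i-\lambda_k)$. For the moment $\alpha$ is arbitrary. Fix $i<N$, and set $e_k=1$ for $k\le i$ and $e_k=-1$ for $k>i$. We evaluate in two ways the integral

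$$
I(c)=\int_{x_k>0}\delta\Big(c-\sum_ke_kx_k\Big)\,e^{\sum_ke_k\lambda_kx_k}\prod_{k=1}^N\frac{x_k^{\alpha-1}dx_k}{\Gamma(\alpha)} .
$$

The delta function denotes Lebesgue measure on the hyperplane in any $N-1$ of the coordinates. The choice is immaterial, since $e_k=\pm1$. On this hyperplane, for both $j=i$ and $j=i+1$,

$$\sum_ke_k\lambda_kx_k=c\lambda_j-\sum_{k\ne j}|\lambda_j-\lambda_k|\,x_k .$$

Eliminate $x_j$ and substitute $x_k=w_k/|\lambda_j-\lambda_k|$. Then $\sum_{k\ne j}e_kx_k=\mathcal C_j$. The eliminated variable equals $c-\mathcal C_i$ in the first case and $\mathcal C_{i+1}-c$ in the second. Equating the two results gives

$$
\frac{e^{c\lambda_i}}{|\chi'(\lambda_i)|^{\alpha}}\big\langle(c-\mathcal C_i)_+^{\alpha-1}\big\rangle
=\frac{e^{c\lambda_{i+1}}}{|\chi'(\lambda_{i+1})|^{\alpha}}\big\langle(\mathcal C_{i+1}-c)_+^{\alpha-1}\big\rangle, \tag{19}
$$

where $x_+^{\alpha-1}$ means $x^{\alpha-1}$ for $x>0$ and zero otherwise.

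For $\alpha=1$ these averages are probabilities. Let $F_i$ and $p_i$ be the distribution function and the density of $\mathcal C_i$. The logarithmic derivative of (19) at $c\ne0$ is

$$
\frac{p_i(c)}{F_i(c)}+\frac{p_{i+1}(c)}{1-F_{i+1}(c)}=\lambda_{i+1}-\lambda_i . \tag{20}
$$

All the other levels have dropped out of the right-hand side.

Now sum $p_i/F_i+p_i/(1-F_i)$ over a run of consecutive levels. By (20), the inner terms add up to the length of the run. Each of the two outer terms lies between zero and the adjacent spacing. For $1<i<N$ the density $p_i$ is continuous, so the result extends to $c=0$.

**Theorem 3.** *For a GUE perturbation of any Hermitian matrix with simple spectrum, any $1<j\le l<N$ and any real $c$,*

$$
\lambda_l-\lambda_j\;\le\;\sum_{i=j}^{l}\frac{d}{dc}\log\frac{F_i(c)}{1-F_i(c)}\;\le\;\lambda_{l+1}-\lambda_{j-1}. \tag{21}
$$

*Consequently, with $n=l-j+1$, every Borel set $S$ satisfies*

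$$
\frac1n\sum_{i=j}^l\operatorname{Prob}(\mathcal C_i\in S)\le\tanh\frac{|S|\,(\lambda_{l+1}-\lambda_{j-1})}{4n}. \tag{22}
$$

To obtain (22), put $L_i=\log[F_i/(1-F_i)]$. Since $F_i(\mathcal C_i)$ is uniform on $(0,1)$, the variable $L_i(\mathcal C_i)$ is standard logistic. It therefore falls in the set $L_i(S)$, of measure $\ell_i=\int_SL_i'$, with probability at most $\tanh(\ell_i/4)$. Concavity of $\tanh$ on $[0,\infty)$ and (21) finish the proof.

In words, the log-odds of the curvature, averaged over a long run of levels, is a linear function whose slope is the mean spacing, whatever the spectrum. For the picket fence all levels have the same law, which must then be logistic.

## V. Real symmetric matrices: $\beta=1$

Let $q_n=4^{-n}\binom{2n}{n}$, so that $(1-z)^{-1/2}=\sum_nq_nz^n$. Expanding (8) with $\alpha=1/2$ gives

$$
\mathcal P^*_r(\kappa)=\frac1{\sqrt\pi}\operatorname{Re}\sum_{n\ge0}\frac{q_n}{(4n+1+r-i\kappa)^{3/2}} . \tag{23}
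$$

The comparison with (1) is much closer than for $\beta=2$. For the peak, write (16) as $\varphi_s(u)=e^{-u/2}(u/\sinh u)^{1/2}$. The Cauchy–Schwarz inequality gives exactly the constant we need:

$$
\mathcal P_s(0)=\frac1\pi\int_0^\infty\varphi_s\,du<\frac1\pi\Big(\int_0^\infty e^{-u}du\int_0^\infty\frac{u\,du}{\sinh u}\Big)^{1/2}=\frac12=\mathcal P_{ZD}(0). \tag{24}
$$

The argument used in (18) does not carry over, because the difference of the two characteristic functions changes sign. We pass instead to Laplace transforms.

The characteristic function of $\mathcal P_{ZD}$ is $uK_1(u)$, with $K_1$ the Macdonald function, while $\varphi_s(u)=\sqrt{2u}\sum_nq_ne^{-(2n+1)u}$. Both have the form $u^2\int_1^\infty e^{-u\sigma}G(\sigma)\,d\sigma$, with

$$
G_{ZD}(\sigma)=\sqrt{\sigma^2-1},\qquad G_s(\sigma)=\sqrt{\frac8\pi}\sum_{n\ge0}q_n(\sigma-2n-1)_+^{1/2}.
$$

For either law, Fourier inversion gives

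$$
\int_{-t}^t\mathcal P=\frac{4t}\pi\int_1^\infty\frac{\sigma\,G(\sigma)}{(\sigma^2+t^2)^2}\,d\sigma,\qquad
\mathcal P(0)=\frac2\pi\int_1^\infty\frac{G(\sigma)}{\sigma^3}\,d\sigma . \tag{25}
$$

The integrations may be interchanged because $G\ge0$, $|\sin tu|\le tu$, and the characteristic functions are integrable.

We claim that $G_{ZD}-G_s$ changes sign exactly once. With $\sigma=2x+1$,

$$
G_{ZD}=2\sqrt{x(x+1)},\qquad G_s=2h(x),\qquad h(x)=\frac2{\sqrt\pi}\sum_{n\ge0}q_n(x-n)_+^{1/2}.
$$

For $0<x\le1$ we have $h(x)=2\sqrt{x/\pi}$. On this interval the difference is negative for $x<4/\pi-1$ and positive for $x>4/\pi-1$.

For larger $x$ we use the Wallis-type inequality $q_j^2(j+\frac13)\ge1/\pi$. It holds because its left side tends to $1/\pi$ and is non-increasing, as one sees from

$$(2j+2)^2(3j+1)-(2j+1)^2(3j+4)=j\ge0 .$$

Write $x=M+\xi$ with $M$ an integer and $0\le\xi<1$. Then

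$$
h(x)=\frac{2}{\sqrt\pi}\sum_{j=0}^Mq_{M-j}\sqrt{j+\xi}
\le\sum_{j=0}^Mq_{M-j}q_j\,2\sqrt{(j+\xi)(j+\tfrac13)}
\le\sum_{j=0}^Mq_{M-j}q_j\big(2j+\xi+\tfrac13\big).
$$

The weights $q_{M-j}q_j$ add up to one, being the terms in the coefficient of $z^M$ in $(1-z)^{-1}$. They are symmetric under $j\to M-j$. Hence $h(x)\le x+\frac13$, which is less than $\sqrt{x(x+1)}$ for $x>\frac13$. This proves the claim, and the sign change is at $\sigma_0=8/\pi-1$.

The function $R_t(\sigma)=\sigma^4/(\sigma^2+t^2)^2$ is increasing, so the product $(G_{ZD}-G_s)\,(R_t-R_t(\sigma_0))$ is everywhere non-negative. Using (25) and then (24), we find

$$
\int_{-t}^t(\mathcal P_{ZD}-\mathcal P_s)=\frac{4t}\pi\int_1^\infty\frac{G_{ZD}-G_s}{\sigma^3}\,R_t\,d\sigma
\;\ge\;2tR_t(\sigma_0)\big[\mathcal P_{ZD}(0)-\mathcal P_s(0)\big]>0 . \tag{26}
$$

Combining (18) and (26) with Theorem 2, we arrive at the final result for both symmetry classes.

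**Theorem 4.** *Let a spectrum of unit density be a finite union of independent admissible sectors, none of density greater than $1/2$, under a full GOE or GUE perturbation. Then for every $t>0$ and every Borel set $S$ of measure $2t$,*

$$
\operatorname{Prob}(\kappa\in S)\le\int_{-t}^t\mathcal P_s<\int_{-t}^t\mathcal P_{ZD}.
$$

*The peak satisfies*

$$
\frac{\max\mathcal P}{\mathcal P_{ZD}(0)}\le
\begin{cases}
\displaystyle\sqrt{\frac2\pi}\sum_{n\ge0}\frac{q_n}{(2n+1)^{3/2}}\approx0.955,&\beta=1,\\[3mm]
\pi^2/12\approx0.822,&\beta=2.
\end{cases}
$$

*Both constants are attained by two independent picket fences of equal density.*

## VI. Numerical results and discussion

The table compares peak values in the scaling of Theorem 1 and of [8], where the subsystem under study has unit density. For Poisson levels, the argument of Sec. II applies to both sums in (3), and the peak is $1/[\pi(1+r)]$. The chaotic values come from the formulas of [8], and the bounds from (17) and (23). These numbers play no part in the proofs.

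| $r$ | Poisson | GOE blocks | sharp bound, $\beta=1$ | GUE blocks | sharp bound, $\beta=2$ |
|---|---|---|---|---|---|
| 0 | 0.318 | 0.500 | 0.612 | 0.637 | 0.785 |
| 0.2 | 0.265 | 0.397 | 0.475 | 0.486 | 0.579 |
| 1 | 0.159 | 0.212 | 0.239 | 0.239 | 0.262 |

For small $r$, extra rigidity can lift the peak above the Zakrzewski–Delande value. For the same reason, Theorem 4 needs some restriction on the largest sector, though we do not claim that $1/2$ is the weakest one. Already at $r=0.2$, the value with which Ergün and Fyodorov matched the quartz data, no admissible spectrum restores the peak of (1). Their conclusion that the peak is depressed at this coupling therefore does not depend on the subsystems being chaotic.

Since (12) is deterministic, it also gives a bound for finite matrices. Let $\lambda_{1-m}<\dots<\lambda_{n+m}$ be consecutive eigenvalues of any fixed $\hat H_1$ with simple spectrum, in units such that $\lambda_{n+m}-\lambda_{1-m}=n$. Each spacing is counted at most $2k$ times in $\sum_{i=1}^n(\lambda_{i+k}-\lambda_{i-k})$, so this sum is at most $2kn$. For $v=r=0$ and $|S|=2t$, (12) yields

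$$
\frac1n\sum_{i=1}^n\operatorname{Prob}(\kappa_i\in S)\le\Phi_m(0). \tag{27}
$$

An arbitrary fixed $\hat H_2$ can be included if it is detuned by an independent Cauchy shift of width $\eta$. By the Poisson formula (6), given the $w'_k$, its contribution to $\kappa_i$ is a shifted Cauchy variable of width $r_i=v\operatorname{Im}K(\lambda_i+i\eta)/(\pi\alpha)$. When $r_i\ge r$, this has the law of $rZ$ plus an independent variable. So (27) holds for any chosen $r$, with the extra term $n^{-1}\sum_i\operatorname{Prob}(r_i<r)$ on the right.

The authors of [8] proposed two billiards joined by an antenna as an experimental realization. A natural model for $M$ coupling channels takes $\hat V$ proportional to $XY^\dagger$, with independent Gaussian matrices $X,Y$ of $M$ columns. Given the $i$-th row of $X$, the entries $V_{ik}$ are again independent Gaussians. The only change in (7) is that $r$ is multiplied by $W'/(M\alpha)$, with $W'$ an independent Gamma$(M\alpha)$ variable. Then $\log U_0$ remains affine in variables with log-concave densities, and the proof of Theorem 1 goes through with this $U_0$. The picket fence is again the unique maximizer.

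In conclusion, for Gaussian perturbations of independent admissible spectra, we have determined all possible heights of the curvature peak and the spectrum that attains the largest. The Gaussian hypothesis matters: the bounds do not address perturbations with structured matrix elements, such as those associated with scarred states, which can give an excess of small curvatures [2, 5]. Under a full GOE or GUE perturbation, Theorem 4 gives a test that needs neither the tails nor any knowledge of the dynamics. If the peak reaches the Zakrzewski–Delande value, then any decomposition of the spectrum into finitely many independent admissible sectors has one sector holding more than half of the levels.
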